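# A dichotomy for learning with membership queries in terms of DNF and CNF size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact learning with membership queries alone, taking the size $s$ of a function of $n$ variables to be its DNF size plus its CNF size. We determine which classes closed under restriction and renaming of variables can be learned with a number of queries polynomial in $n$ and $s$. They are the classes that, for some $j$, contain neither $x_1\cdots x_j\bar y_1\cdots\bar y_j$ nor its complement. Every other such class requires $\Omega(2^n/\sqrt n)$ queries on targets of size $n+1$. For classes closed only under restriction we prove a gap between quasipolynomial and exponential query complexity, and show that quasipolynomial cannot be improved to polynomial. The polynomial-query learner runs in expected polynomial time with an NP oracle. A second learner needs no oracle and uses quasipolynomial time and queries.

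## 1 Introduction

In Angluin's model of exact learning [Ang88], a learner has to identify a hidden boolean function $f$ from a known class. The most basic way of getting information about $f$ is the membership query, which returns the value of $f$ at a point chosen by the learner. This paper is about what can be learned when no other query is available.

The classical positive result concerns monotone functions. They can be identified with $O(ns)$ membership queries, where $s$ is the number of terms of a smallest DNF plus the number of clauses of a smallest CNF [Gai84, BI95, BC+96]. This size measure is forced, because a deterministic learner for all monotone functions must query every minimal true point and every maximal false point. The classical negative result is that a function with a single true point can take $2^n-1$ queries to find [Ang88], although its size is $n+1$.

We recall some of what is known between these extremes. Castro, Guijarro and Lavín [CGL96] asked how much non-monotonicity a learner can tolerate. They showed that $k$-term DNF formulas with at most $j$ negations per term are learnable in polynomial time for constant $k$ and $j$, and that neither parameter can be allowed to grow. Their lower bound for growing $k$ uses monotone targets with large CNF size, and the one for growing $j$ uses functions with a single true point. Domingo [Dom96] treated several other classes with small DNF and CNF. For arbitrary classes, query complexity is characterized up to polynomial factors by the extended teaching dimension [Mos83, Heg95, HPRW96], but that quantity has to be bounded anew for each class.

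We answer the question of [CGL96] for all classes closed under restriction and renaming of variables. Call a function a *needle* if it takes one of its two values at exactly one point. Let $\nu(f)$ be the largest $j$ such that some restriction of $f$ is a needle whose exceptional point has $j$ ones and $j$ zeros. Monotone functions have $\nu=0$. Our main result has two parts.

- All functions with $\nu(f)\le j$ can be learned with $O((n+1)^{2j+5}s^3)$ membership queries.
- If $\nu$ is unbounded on a class closed under restriction and renaming, then the class needs $\Omega(2^n/\sqrt n)$ queries on targets of size $n+1$.

So, for such classes, the two obstacles met in [CGL96], large size and hidden needles, are the only obstacles to polynomial query complexity. No bound on the number of terms is needed.

The upper bound rests on two facts. First, a function with bounded $\nu$ takes all its values close to one fixed maximal chain of the boolean cube. This lets us test whether the target is constant on a subcube. Second, *every* boolean function can be identified with polynomially many such tests, in terms of $n$ and $s$.

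We also treat classes that are closed under restriction but not under renaming. There, a VC dimension of the needles in the class decides between $n^{O(\log n)}s^3$ queries and exponentially many. The exponent $\log n$ is nearly optimal. This part draws on work of Alon, Hanneke, Holzman and Moran [AHHM21] on partial concept classes.

These results count queries. Already for monotone targets, polynomial running time is equivalent to a polynomial algorithm for monotone duality testing [BI95], for which Kobayashi, Kurita and Wasa [KKW26] give a conditional superpolynomial lower bound. For fixed $j$ we prove three time bounds. The polynomial-query learner runs in expected polynomial time with an NP oracle. Without an oracle, quasipolynomial time and queries suffice. Finally, if the target has a DNF and a CNF with at most $j$ negations per term and per clause, we get polynomially many queries and quasipolynomial time together, in terms of the size of those two formulas.

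Section 2 fixes the notation. Section 3 presents the learning algorithm, and Section 4 proves the lower bound and the dichotomy. Section 5 treats formulas with few negations and classes not closed under renaming. Section 6 deals with running time without an NP oracle.

## 2 Definitions

Every function $f:\{0,1\}^V\to\{0,1\}$ comes with its finite set $V$ of variables. For the target we write $n=|V|$ and assume $n\ge1$. For a point $a$ and $B\subseteq V$, the point $a^B$ is obtained from $a$ by flipping the variables in $B$. We write $\log$ for the logarithm to base 2.

A *cube* is the set of points that extend some partial assignment. The unassigned variables are *free*. The cube through $a$ with free variables $S$ is $Q(a,S)=\{a^B: B\subseteq S\}$. The *restriction* $f|_Q$ is the function that $f$ induces on the free variables of $Q$. We say that $Q$ is *constant* if $f|_Q$ is.

A *cover* of $f$ is a set of constant cubes whose union is $\{0,1\}^V$. Its cubes of value 1 are the terms of a DNF for $f$, and the complements of its cubes of value 0 are the clauses of a CNF. The *size* $s=s(f)$ is the least number of cubes in a cover, that is, the DNF size plus the CNF size. It is at most the number of leaves of any decision tree for $f$.

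A *$b$-needle* is a function that takes the value $b$ at exactly one point, its *tip*. A needle on $n$ variables has a decision tree with $n+1$ leaves. Fixing a variable of a $b$-needle to its value in the tip gives another $b$-needle. We let $\nu(f)$ be the largest $j\ge0$ such that some restriction of $f$ to $2j$ variables is a needle whose tip has $j$ ones and $j$ zeros. For a class $\mathcal C$ we put $\nu(\mathcal C)=\sup_{f\in\mathcal C}\nu(f)$.

A class is *hereditary* if it is closed under restriction. It is *symmetric* if it is closed under bijective renaming of variables.

A learner is given $V$, but not $s$, and must output a representation of the target. A *membership query* on $a$ returns $f(a)$. As an intermediate tool we use the *cube query*, which tells whether a given cube is constant and, if so, gives its value. Such tests have been used for read-once functions under the name of subcube identity queries [CV10].

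## 3 A Positive Result

We first show that cube queries can be simulated with membership queries when $\nu$ is bounded. Then we describe an algorithm that learns any function from cube queries.

Let $T_j(m)$ be the set of points of $\{0,1\}^m$ that can be split into a prefix with at most $j$ zeros and a suffix with at most $j$ ones. Either part may be empty. There are $m+1$ ways of splitting and $\sum_{i\le j}\binom mi\le(m+1)^j$, so
$$|T_j(m)|\le (m+1)^{2j+1}.$$

**Lemma 1** *Let $g$ be a function of $m$ ordered variables with $\nu(g)\le j$. If $g$ takes the value $b$, then it takes that value on $T_j(m)$.*

**Proof.** For a point $a$, let $p(a)$ be the position of its $(j+1)$-th zero from the left, or $m+1$ if there is none. Let $q(a)$ be the position of its $(j+1)$-th one from the right, or $0$ if there is none. Positions are always numbered from the left. Note that $p(a)\ne q(a)$. Among the points with $g(a)=b$, choose one that maximizes $p(a)-q(a)$.

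If $p(a)>q(a)$, then $a$ has at most $j$ zeros before position $p(a)$ and at most $j$ ones from that position on. Hence $a\in T_j(m)$.

Suppose instead that $p(a)<q(a)$. Let $Z$ be the positions of the first $j+1$ zeros of $a$, and $O$ the positions of its last $j+1$ ones. Since $\nu(g)\le j$, the cube $Q(a,Z\cup O)$ contains a second point $a'$ with $g(a')=b$.

All of $O$ lies to the right of $p(a)$, so the zeros of $a'$ in positions up to $p(a)$ form a subset of $Z$. Therefore $p(a')\ge p(a)$, strictly if $a'$ differs from $a$ on $Z$. In the same way $q(a')\le q(a)$, strictly if $a'$ differs from $a$ on $O$. At least one of these inequalities is strict, which contradicts the choice of $a$. $\square$

Restrictions do not increase $\nu$. So, if $\nu(f)\le j$, a cube query can be answered with at most $(n+1)^{2j+1}$ membership queries, by applying Lemma 1 to $f|_Q$.

We now turn to learning with cube queries. For a monotone function it is enough to enlarge any uncovered point to a maximal constant cube, since there are only $s$ such cubes. In general there may be exponentially many, and we must choose among them. What remains small is the number of reasons why a cube through a given point can fail to be constant.

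A *block* of a point $a$ is an inclusion-minimal set $B$ with $f(a^B)\ne f(a)$. Thus $Q(a,S)$ is constant if and only if $S$ contains no block of $a$. The first part of the next lemma is the observation behind Bshouty's monotone theory [Bsh95].

**Lemma 2** *Every point $a$ has at most $s-1$ blocks. If $Q(a,S)$ is not constant, a block contained in $S$ can be found with at most $n$ cube queries.*

**Proof.** Fix a cover of size $s$. Let $B$ be a block and $R$ a cube of the cover containing $a^B$. Let $B_R$ be the set of variables that $R$ fixes differently from $a$. Then $B_R\subseteq B$ and $a^{B_R}\in R$, so $B=B_R$ by minimality. Each block is therefore determined by a cube of the cover that does not contain $a$.

To find a block, go once through the elements $i$ of $S$, deleting $i$ from the current $S$ whenever $Q(a,S\setminus\{i\})$ is not constant. The final set contains a block, and no set obtained by deleting one of its elements does. So it is a block. $\square$

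The function **Best-cube** (Figure 1) receives a point $a$ and a list $X$ of points. It proposes the most profitable cube through $a$ that the known blocks do not rule out, and it learns a new block from each failure.

```
function Best-cube(a, X)
    Blocks := ∅
    loop
        among the sets S ⊆ V that contain no member of Blocks,
            choose one such that Q(a,S) contains the most entries of X
        if Q(a,S) is constant then return Q(a,S) and its value
        find a block of a inside S and add it to Blocks
    endloop
```

Figure 1: Finding the best constant cube through a point

**Lemma 3** *Best-cube$(a,X)$ makes at most $s(n+1)$ cube queries. Among the constant cubes through $a$, the one it returns contains the most entries of $X$.*

**Proof.** Each failed iteration adds a new block and costs at most $n+1$ queries. By Lemma 2 there are at most $s-1$ failures, and the last iteration costs one query. Every constant cube through $a$ is eligible in every iteration, so the cube returned is optimal. $\square$

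We use Best-cube to build a cover greedily. Let $U$ be the nonempty set of points not yet covered, and let $X$ be a list of points of $U$. For a cube $Q$, put $\mu(Q)=|Q\cap U|/|U|$, and let $\hat\mu(Q)$ be the fraction of entries of $X$ that lie in $Q$. We call $X$ *$k$-good* if it has $48k(n+1)$ entries and every cube $Q$ satisfies the following conditions:

1. If $\mu(Q)\ge 1/k$, then $\hat\mu(Q)\ge\mu(Q)/2$.
2. $\hat\mu(Q)\le 2\max\{\mu(Q),1/(8k)\}$.

**Lemma 4** *A list of $48k(n+1)$ independent uniform points of $U$ is $k$-good with probability at least $1/2$.*

**Proof.** Let $m=48k(n+1)$. By the Chernoff bounds, a fixed cube violates condition 1 with probability at most $e^{-m/(8k)}$, and condition 2 with probability at most $e^{-m/(24k)}$. There are $3^n$ cubes, and $2\cdot3^ne^{-2(n+1)}<1/2$. $\square$

The learner knows $U$, so it can find a good list by exhaustive search, without asking any query. The full algorithm appears in Figure 2.

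```
procedure Cover
    Cubes := ∅;  U := {0,1}^V;  k := 0
    while U ≠ ∅ do
        k := k + 1
        choose a k-good list X of points of U
        run Best-cube(a, X) for every entry a of X
        let Q be a returned cube containing the most entries of X
        add Q, with its value, to Cubes;  U := U − Q
    endwhile
    output Cubes
```

Figure 2: The learning algorithm

Only cubes verified to be constant are added. Hence the output is a cover of $f$, however the lists are chosen.

**Query complexity.** Consider a round with $k\ge s$. Some cube $R$ of a smallest cover has $\mu(R)\ge1/s\ge1/k$. By condition 1, $\hat\mu(R)\ge1/(2s)$, and in particular $R$ contains an entry of $X$. By Lemma 3, the cube $Q$ selected in this round also has $\hat\mu(Q)\ge1/(2s)$. Since $1/(8k)<1/(4s)$, condition 2 gives $\mu(Q)\ge1/(4s)$.

After $3ns$ such rounds we would have $|U|\le2^ne^{-3n/4}<1$. So there are at most $4ns$ rounds in all. Round $k$ makes at most $48k(n+1)\cdot s(n+1)$ cube queries, and the total is $O(n^4s^3)$.

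**Time complexity.** Suppose that an NP oracle is available. The set $U$ is represented by the list of cubes removed, so the test $U\ne\emptyset$ is an NP question. The choice of $S$ in Best-cube is made with the oracle, by binary search on the optimum followed by prefix search.

Bellare, Goldreich and Petrank [BGP00] show that, with an NP oracle, an exactly uniform witness of an NP statement that has witnesses can be generated in expected polynomial time. We use this to draw $X$ uniformly from $U$, without checking that it is good.

By Lemma 4, each list is good with probability at least $1/2$, whatever happened before. The algorithm halts after at most $3ns$ good rounds with $k\ge s$. So for $t\ge12ns$, the probability of more than $s+t$ rounds is at most $e^{-t/16}$. Round $k$ takes expected time polynomial in $n$, $s$ and $k$. Hence the expected running time is polynomial, and the expected number of queries is again $O(n^4s^3)$.

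We have proved the following.

**Theorem 5** *Every boolean function can be learned deterministically with $O(n^4s^3)$ cube queries. The output is a DNF and a CNF of total size at most $4ns$. A randomized version always outputs a correct DNF and CNF, makes $O(n^4s^3)$ queries in expectation, and runs in expected polynomial time with an NP oracle.*

Answering the cube queries by Lemma 1 gives our main positive result.

**Theorem 6** *Given $j$, the functions with $\nu(f)\le j$ can be learned deterministically with $O((n+1)^{2j+5}s^3)$ membership queries. With an NP oracle they can be learned without error in expected time $(n+1)^{2j}\,\mathrm{poly}(n,s)$.*

## 4 Lower Bounds

In this section we show that, among hereditary symmetric classes, Theorem 6 covers every class of polynomial query complexity. The lower bound is information theoretic. It holds for arbitrary hypotheses and for randomized learners, even if they are told that $s\le n+1$. We begin with the standard adversary argument [Ang88].

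**Lemma 7** *Suppose that a learner makes at most $q$ membership queries, and succeeds with probability at least $2/3$, on each of $N$ distinct $b$-needles over the same variables. Then $q\ge 2N/3-1$.*

**Proof.** Fix the random bits and answer the first $q$ queries with $1-b$. These answers are correct for all but at most $q$ of the needles, and the output is correct for at most one of the remaining needles. Averaging over the random bits gives $2N/3\le q+1$. $\square$

**Theorem 8 (Dichotomy)** *Let $\mathcal C$ be a hereditary symmetric class.*

1. *If $\nu(\mathcal C)$ is finite, then $\mathcal C$ is learnable with a number of membership queries polynomial in $n$ and $s$.*
2. *Otherwise, for every $n$, a learner with success probability $2/3$ needs at least $\frac23\binom n{\lfloor n/2\rfloor}-1$ membership queries on the targets in $\mathcal C$ with $n$ variables and size at most $n+1$.*

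*The same holds if size is measured by the number of leaves of a smallest decision tree.*

**Proof.** Part 1 is Theorem 6. For part 2, the class is hereditary and $\nu$ is unbounded on it, so it contains a $b$-needle whose tip has at least $n$ ones and at least $n$ zeros. Fixing variables, we get a $b$-needle in $\mathcal C$ on $n$ variables whose tip has $\lfloor n/2\rfloor$ ones. By symmetry, $\mathcal C$ contains all $\binom n{\lfloor n/2\rfloor}$ such needles on these variables, and Lemma 7 applies.

For decision trees, recall that $s$ is at most the number of leaves and that needles have trees with $n+1$ leaves. $\square$

The exponent of $n$ in Theorem 6 has to grow linearly with $j$. The $\binom nj$ 1-needles whose tips have exactly $j$ zeros all satisfy $\nu\le j$, so by Lemma 7 they need $\frac23\binom nj-1$ queries. This is the argument of [CGL96, Theorem 5].

## 5 Applications to Other Classes

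### 5.1 Formulas with Few Negations

Suppose that $f$ has a DNF and a CNF in which each term and each clause has at most $j$ negative literals or at most $j$ positive literals. The choice may vary from one term or clause to another. Then $f$ has a cover in which each cube fixes at most $j$ variables to 0 or at most $j$ variables to 1.

If $f|_Q$ is a needle, any constant cube through its tip must fix all the free variables of $Q$. Hence $\nu(f)\le j$, and Theorem 6 applies with no bound on the number of terms or clauses. Moreover, the query bound depends on the smallest DNF and CNF of $f$, which need not be of this special form.

This includes the classes of [CGL96]. A $k$-term DNF has a CNF with at most $n^k$ clauses of at most $k$ literals each. If each of its terms has at most $j$ negative or at most $j$ positive literals, then $\nu\le\max\{j,k\}$ and $s\le k+n^k$.

The dichotomy also shows which relaxations fail. Every 0-needle is a DNF with at most one negation per term, so a condition on the terms alone does not suffice. Every 1-needle has a circuit with one NOT gate, so a bound on the number of NOT gates does not suffice either.

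### 5.2 Classes without Symmetry

Here we count only queries, and the learner may depend on the class in an arbitrary way. A *test set* for $\mathcal C$ on the variables $W$ is a nonempty set $T\subseteq\{0,1\}^W$ on which every nonconstant member of $\mathcal C$ with variables $W$ is nonconstant. Theorem 5 reduces learning to finding such sets.

**Theorem 9** *Let $\mathcal C$ be a hereditary class that contains both constants on each variable set it uses. Then $\mathcal C$ is deterministically learnable with $\mathrm{poly}(n,s)$ membership queries if and only if it has test sets of size $\mathrm{poly}(|W|)$ for all $W$.*

**Proof.** Restrictions of the target belong to $\mathcal C$, so test sets answer the cube queries of Theorem 5.

Conversely, run a learner on the two constants on $W$, and let $T$ be the set of points queried. Constants have size 1, so $T$ has polynomial size. A nonconstant member of $\mathcal C$ that is constant on $T$ would be mistaken for one of the two constants. $\square$

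Needles still govern the size of test sets. Let $d(\mathcal C)$ be the supremum of the numbers $d$ such that, for some $b$ and some set of $d$ variables, $\mathcal C$ contains all $2^d$ of the $b$-needles on those variables. The next proof adapts the method of halving the number of shattered sets from [AHHM21].

**Theorem 10** *Let $\mathcal C$ be a hereditary class.*

1. *If $d=d(\mathcal C)$ is finite, then $\mathcal C$ is deterministically learnable with $O\big((n+1)^{d\log(n+1)+4}s^3\big)$ membership queries.*
2. *Otherwise, for every $n$, a learner with success probability $2/3$ needs at least $\frac23 2^n-1$ membership queries on the targets in $\mathcal C$ with $n$ variables and size at most $n+1$.*

**Proof.** If $\mathcal C$ contains all $b$-needles on a set of variables, the same is true of each subset. So part 2 follows from Lemma 7.

For part 1, fix a value $b$ and an ordered set $W$ of $m$ variables. We construct at most $(m+1)^{d\log(m+1)}$ points such that every $g\in\mathcal C$ on $W$ that takes the value $b$ takes it at one of them. The union over both values of $b$ is a test set, and Theorem 5 then gives the bound.

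Let $P$ consist of the empty assignment and the tips of all $b$-needles in $\mathcal C$ whose variables lie in $W$. This is a set of partial assignments, closed under deleting variables. For a partial assignment $\sigma$, let $w(\sigma)$ be the number of sets $S\subseteq W\setminus\mathrm{dom}(\sigma)$ such that $\sigma\cup\tau\in P$ for all $\tau\in\{0,1\}^S$. Then $w(\emptyset)\le(m+1)^d$, and $w(\sigma)\ge1$ for $\sigma\in P$. For $i\notin\mathrm{dom}(\sigma)$ we have
$$w(\sigma)\ \ge\ w(\sigma\cup\{i\mapsto0\})+w(\sigma\cup\{i\mapsto1\}).$$
Indeed, a set $S$ counted by either summand is counted by $w(\sigma)$, and if both summands count it, then $w(\sigma)$ also counts $S\cup\{i\}$. Call the value of $i$ with the larger summand *likely* for $\sigma$, with ties going to 0. Extending $\sigma$ by the other value leaves at most half of $w(\sigma)$.

For $M\subseteq W$ we define a point $a_M$ by scanning the variables in order, starting with $\sigma=\emptyset$. A variable outside $M$ gets its likely value, and $\sigma$ is unchanged. A variable in $M$ gets the other value, and this assignment is added to $\sigma$. Our points are the $a_M$ with $|M|\le d\log(m+1)$.

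Let $g\in\mathcal C$ be a function on $W$ that takes the value $b$. We choose $M$ during the scan so that the prefix assigned so far always extends to a point of value $b$. A variable is put in $M$ exactly when its likely value would destroy this property. At the end, $g(a_M)=b$.

Any other point of $Q(a_M,M)$ first differs from $a_M$ at a variable of $M$, where it has the likely value. So $g$ does not take the value $b$ at that point. Hence the restriction of $g$ to $Q(a_M,M)$ is a $b$-needle whose tip is the final $\sigma$. This restriction belongs to $\mathcal C$, so $\sigma\in P$ and
$$1\le w(\sigma)\le 2^{-|M|}(m+1)^d.$$
Therefore $|M|\le d\log(m+1)$, as required. $\square$

The quasipolynomial bound cannot be made polynomial, so symmetry matters in obtaining a gap between polynomial and exponential complexity.

**Theorem 11** *There is a hereditary class $\mathcal C$ with $d(\mathcal C)\le1$, whose members on $n$ variables have size at most $n+1$, that requires $n^{(\log n)^{1-o(1)}}$ membership queries to learn deterministically.*

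**Proof.** We use the following result of [AHHM21], which rests on [BB+21]. For every $n$ there is a set $P_n$ of partial assignments to $n$ variables with two properties:

- On no pair of variables do the members of $P_n$ realize all four 0/1 patterns.
- Any set of points that contains an extension of every member of $P_n$ has size at least $n^{(\log n)^{1-o(1)}}$.

Place the sets $P_n$ on pairwise disjoint variable sets $V_n$. Let $\mathcal C$ consist of the constants on $V_n$, the conjunctions given by the members of $P_n$ viewed as functions on $V_n$, and all their restrictions.

Every member of $\mathcal C$ is a constant or a conjunction, which gives the size bound. On two or more variables no member is a 0-needle, and the tip of a 1-needle is part of a member of some $P_n$. Thus $d(\mathcal C)\le1$.

On the target 0 over $V_n$, a learner must query an extension of each member of $P_n$. Otherwise it cannot tell that conjunction from 0. $\square$

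## 6 Running Time without an NP Oracle

### 6.1 Functions with Bounded $\nu$

Here we combine Lemma 1 with the decision tree method of Ehrenfeucht and Haussler [EH89]. The rank bound and the search procedure below are theirs in substance. We include them to check that cube queries are all they need.

The *rank* of a leaf is 0. The rank of a tree whose two subtrees have ranks $r_0$ and $r_1$ is $\max\{r_0,r_1\}$ if $r_0\ne r_1$, and $r_0+1$ otherwise. The rank of a function is the least rank of a decision tree for it. Restrictions do not increase rank.

**Lemma 12** *A function of size $s\ge2$ has rank at most $\lceil2\log s\,\ln s\rceil$.*

**Proof.** Put $L=\log s$. Consider any function having a cover with $u$ cubes of value 1 and $v$ cubes of value 0, where $u+v\le s$. We show by induction on the number of variables that, for every integer $r\geq 0$, if $uv<e^{r/L}$ then the rank is at most $r$. The lemma follows because $uv<s^2$.

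If $uv=0$ the function is constant. Otherwise $r\ge1$. Some cube $R$ of the cover contains at least a $1/s$ fraction of the points, so it fixes at most $L$ variables. Every cube of the opposite value disagrees with $R$ on one of these variables. So some variable $i$ accounts for at least a $1/L$ fraction of those cubes.

Fixing $i$ as in $R$ leaves a cover whose product is at most $uv(1-1/L)<e^{(r-1)/L}$, so this restriction has rank at most $r-1$. The other restriction has product at most $uv$, and hence rank at most $r$. Joining the two trees gives rank at most $r$. $\square$

The procedure $\mathrm{Find}(Q,r)$ looks for a tree of rank at most $r$ for $f|_Q$. It first makes a cube query, and returns a leaf if $Q$ is constant. Otherwise it fails if $r=0$. If $r>0$, it goes through the free variables $i$ and calls itself with parameter $r-1$ on the two halves of $Q$ obtained by fixing $i$.

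- If both calls succeed, it joins the two trees and returns.
- If exactly one succeeds, it calls itself on the other half with parameter $r$. It returns the joined tree if this call succeeds, and fails otherwise.
- If neither succeeds, it moves to the next variable, and fails when none is left.

A nonconstant function of rank at most $r$ has a variable with one restriction of rank at most $r-1$, and all its restrictions have rank at most $r$. So, by induction, Find succeeds exactly when $f|_Q$ has rank at most $r$.

With $m$ free variables, the number of calls satisfies $t(0,r)=t(m,0)=1$ and
$$t(m,r)\le1+2m\,t(m-1,r-1)+t(m-1,r).$$
Hence $t(m,r)\le(m+1)^{2r}$. Trying $r=0,1,2,\dots$ and answering the cube queries by Lemma 1, we obtain the following.

**Theorem 13** *Given $j$, the functions with $\nu(f)\le j$ can be learned deterministically from membership queries in time $(n+1)^{2j+O(1+\log^2s)}$, with decision trees as hypotheses.*

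The number of queries in Theorem 13 is only bounded by the running time. We do not know whether polynomially many queries and quasipolynomial time can be achieved together for all functions with bounded $\nu$. They can for the following class.

### 6.2 Nearly Monotone DNF and CNF

Let DUAL be the problem of deciding whether a monotone DNF and a monotone CNF are equivalent. We use two known facts. With an oracle for DUAL, the smallest DNF and CNF of a monotone function $g$ can be found from membership queries in time polynomial in $n$ and $s(g)$ [BI95]. Also, DUAL can be solved in time $\ell^{o(\log\ell)}$ on inputs of length $\ell$ [FK96]. Any faster algorithm, such as the one announced in [Dual26], can be substituted below.

Assume that $f$ has a DNF and a CNF with at most $j$ negative literals in each term and each clause, and let $N$ be their total size. For $j=1$ these are the bidual Horn functions, whose dualization was related to the monotone case by Eiter, Ibaraki and Makino [EIM99].

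We identify a point with its set of ones. Each clause is falsified on a cube that fixes a set $Y$ of variables to 1 and a disjoint set $Z$ to 0, with $|Y|\le j$. We call $(Y,Z)$ a *clause cube*. For $B\subseteq V$ with $|B|\le j$, define a monotone function $g_B$ on the variables $V\setminus B$ by
$$g_B(x)=1\iff f(y)=1\text{ for all }y\text{ with }x\subseteq y\subseteq V\setminus B.$$
Then $f(y)=1$ if and only if $g_B(y)=1$ for some such $B$ disjoint from $y$. For the forward direction, take $B$ to be the negated variables of a term that $y$ satisfies. It therefore suffices to learn these at most $(n+1)^j$ monotone functions.

**Lemma 14** *Each $g_B$ can be evaluated with at most $(n+1)^j$ membership queries to $f$, and $s(g_B)\le N+N^{(j+1)^j}$.*

**Proof.** A clause cube $(Y,Z)$ meets the interval between $x$ and $V\setminus B$ exactly when $Y\cap B=\emptyset$ and $Z\cap x=\emptyset$. In that case $x\cup Y$ lies in both. So $g_B(x)=1$ if and only if $f(x\cup Y)=1$ for all $Y\subseteq V\setminus B$ with $|Y|\le j$. It also follows that $g_B$ has a CNF with at most $N$ clauses.

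It remains to count the minimal true points of $g_B$. Let $x$ be one of them. We build a tree in which each node carries a set $A\subseteq V\setminus(x\cup B)$ and a term $t$ of the DNF satisfied by $x\cup A$. Such a term exists because $g_B(x)=1$. The root has $A=\emptyset$. A node with $|A|<j$ has one child, with set $A\cup\{i\}$, for each variable $i\notin B$ that is negated in $t$. The tree has at most $1+j+\dots+j^j\le(j+1)^j$ nodes.

Write $\mathrm{pos}(t)$ for the set of non-negated variables of $t$. Let $x'$ be the union, over all nodes, of the sets $\mathrm{pos}(t)\setminus A$. Then $x'\subseteq x$, and we claim that $g_B(x')=1$.

Otherwise some clause cube $(Y,Z)$ has $Y\cap B=\emptyset$ and $Z\cap x'=\emptyset$. Take a deepest node $(A,t)$ with $A\subseteq Y$. No point of the clause cube satisfies $t$, and $\mathrm{pos}(t)\subseteq x'\cup Y$ is disjoint from $Z$. So $t$ negates some $i\in Y$. This $i$ is not in $B$, and it is not in $A$ because $x\cup A$ satisfies $t$. Then $|A|<|Y|\le j$, and the node has a child with set $A\cup\{i\}\subseteq Y$. This contradicts the choice of the node.

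By minimality, $x=x'$. The list of terms in breadth-first order, with children ordered by variable, determines the tree and hence $x$. So there are at most $N^{(j+1)^j}$ minimal true points. $\square$

Running the algorithm of [BI95] on each $g_B$ gives our last result.

**Theorem 15** *Fix $j$. Functions having a DNF and a CNF of total size $N$, with at most $j$ negations in each term and each clause, can be learned deterministically from membership queries in time $\mathrm{poly}(n,N)$ with an oracle for DUAL. Without the oracle, they can be learned with $\mathrm{poly}(n,N)$ membership queries in time $(n+N)^{o(\log(n+N))}$.*

## References

[AHHM21] N. Alon, S. Hanneke, R. Holzman, and S. Moran. "A theory of PAC learnability of partial concept classes". In Proc. 62nd IEEE Symposium on Foundations of Computer Science, 2021. arXiv:2107.08444.

[Ang88] D. Angluin. "Queries and concept learning". Machine Learning, 2(4):319-342, 1988.

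[BB+21] K. Balodis, S. Ben-David, M. Göös, S. Jain, and R. Kothari. "Unambiguous DNFs and Alon-Saks-Seymour". In Proc. 62nd IEEE Symposium on Foundations of Computer Science, 2021.

[BC+96] N. Bshouty, R. Cleve, R. Gavaldà, S. Kannan, and C. Tamon. "Oracles and queries that are sufficient for exact learning". Journal of Computer and System Sciences, 52(3):421-433, 1996.

[BGP00] M. Bellare, O. Goldreich, and E. Petrank. "Uniform generation of NP-witnesses using an NP-oracle". Information and Computation, 163(2):510-526, 2000.

[BI95] J. Bioch and T. Ibaraki. "Complexity of identification and dualization of positive Boolean functions". Information and Computation, 123(1):50-63, 1995.

[Bsh95] N. Bshouty. "Exact learning Boolean functions via the monotone theory". Information and Computation, 123(1):146-153, 1995.

[CGL96] J. Castro, D. Guijarro, and V. Lavín. "Learning nearly monotone k-term DNF". Universitat Politècnica de Catalunya, September 1996.

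[CV10] D. Chistikov and A. Voronenko. "Learning read-once functions using subcube identity queries". Preprint, 2010.

[Dom96] C. Domingo. "Exact learning of subclasses of CDNF formulas with membership queries". In Proc. COCOON, 1996.

[Dual26] "Monotone Boolean duality testing in $N^{O(\sqrt{\log N/\log\log N})}$ time". arXiv:2612.11633, 2026.

[EH89] A. Ehrenfeucht and D. Haussler. "Learning decision trees from random examples". Information and Computation, 82(3):231-246, 1989.

[EIM99] T. Eiter, T. Ibaraki, and K. Makino. "Bidual Horn functions and extensions". Discrete Applied Mathematics, 96-97:55-88, 1999.

[FK96] M. Fredman and L. Khachiyan. "On the complexity of dualization of monotone disjunctive normal forms". Journal of Algorithms, 21(3):618-628, 1996.

[Gai84] D. Gainanov. "On one criterion of the optimality of an algorithm for evaluating monotonic Boolean functions". USSR Computational Mathematics and Mathematical Physics, 24:176-181, 1984.

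[Heg95] T. Hegedüs. "Generalized teaching dimensions and the query complexity of learning". In Proc. 8th Conference on Computational Learning Theory, 1995.

[HPRW96] L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, and D. Wilkins. "How many queries are needed to learn?". Journal of the ACM, 43(5):840-862, 1996.

[KKW26] Y. Kobayashi, K. Kurita, and K. Wasa. "An ETH-based quasipolynomial lower bound for Dualization". arXiv:2610.11473, 2026.

[Mos83] M. Moshkov. "Conditional tests". Problemy Kibernetiki, 40:131-170, 1983 (in Russian).
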